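# Real-Time Regulation Capability of Virtual Power Plants in Linearized Voltage-Constrained Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A feeder operated as a virtual power plant must follow setpoints that it cannot foresee, with finite stored energy and within voltage limits. This paper shows that the lack of foresight costs at most a universal factor. The setting is a linearized single-phase network, radial or meshed, with a common X/R ratio, a common voltage band, lossless storage, and limits that are symmetric about the operating point. We construct a causal linear controller that delivers the signal $r/21$ within all limits whenever a dispatcher with complete foresight can deliver $r$. The factor does not depend on the number of nodes $N$, the topology, the device ratings, or the horizon. Up to the same factor, a single power–duration curve describes all deliverable signals, and the feeder is equivalent to a bank of ideal batteries at the substation. Two lower bounds complement the result. Dispatch in which devices never work in opposite directions can lose a factor of order $N$, even with foresight. On meshed networks with arbitrary node-dependent voltage bands, every causal controller can lose a factor of order $\sqrt N$.**

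Distribution systems, virtual power plants, energy storage, aggregate flexibility, price of causality.

## I. Introduction

A transmission operator can treat a feeder as a power plant only if it knows which regulation signals the feeder will follow. Dall'Anese *et al.* [1] developed a feedback algorithm that steers distributed energy resources (DERs) so that the feeder-head power tracks a setpoint under voltage constraints. Their guarantee assumes that each setpoint is feasible when it arrives. With storage, this depends on the controller's own past decisions. The authors of [1] suggest assessing feasibility by multi-period optimization, note that their controller is myopic, and leave online multi-period control open.

A multi-period feasibility test uses the entire signal, whereas a controller sees only its past. This paper asks how much of the capability certified by such a test can be delivered in real time. For a linearized network with a common X/R ratio and voltage band, lossless storage, and symmetric limits, we prove that the fraction is at least $1/21$, for every topology and fleet. For myopic dispatch, the fraction can be arbitrarily small.

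The controller splits the setpoint into frequency bands and gives each band a vector of participation factors. The difficulty is that all bands share the same batteries and voltage limits. Dividing these resources equally loses a factor equal to the number of bands, which is unbounded. We show that the optimal dispatch for a request of duration $\tau$ solves an obstacle problem, and that each voltage, power, and energy changes direction at most once as $\tau$ grows. Second differences in $\tau$ then give participation vectors whose *total* use of each limit is bounded by a constant. These vectors can have negative entries, which cancel the voltage effect of one band so that other bands can use the same headroom.

Earlier work on aggregation has mostly considered a single bus. Battery-type aggregate models are developed in [2], [3]. For discharge-only requests, [4] gives an exact description by one curve, attained by a causal policy. The closest antecedent of our question is the *price of causality* of [5], which is computed there for a class of battery fleets without a network. Obstructions to causal dispatch appear in [6], [7].

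Network-aware inner approximations of flexibility are computed in [8]–[10], and feedback optimization is developed further in [11], [12]. To our knowledge, none of these works bounds the regulation capability lost to a clairvoyant dispatcher uniformly over voltage-constrained networks and fleets.

Several ingredients are borrowed. Assigning frequency bands to resources is proposed in [13], [14]. Our selection of time scales comes from the $K$-divisibility theory of Brudnyi and Krugljak [15], and the role of monotone optimal decompositions in that theory is studied in [16]. Our bounds on injections are a discrete form of the Lewy–Stampacchia inequality [17]. The new step is to divide the capability of a voltage-constrained network among all time scales at a constant loss.

Section II gives the model, and Section III presents the controller and its guarantee. Section IV contains three analytical test cases, and Section V concludes. Proofs are in the Appendix.

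## II. Preliminaries

### A. Distribution-network Model

Consider a network with substation $0$ and nodes $1,\dots,N$. Let $p,q,v\in\mathbb R^N$ be the deviations of active injections, reactive injections, and voltage magnitudes from an operating point. Inequalities, minima, absolute values, and positive parts $[\cdot]_+$ of vectors are taken entrywise. We use the linear model

$$Lv=p+\kappa q,\tag{1}$$

$$P_0=P_{0,\rm base}-m^{\mathsf T}p,\tag{2}$$

where $\kappa>0$, $P_0$ is the power entering the feeder, and $P_{0,\rm base}$ is its value without regulation.

The main example is the lossless linearization [18] of a connected single-phase network whose lines have the common X/R ratio $\kappa$. There $m=\mathbf 1$, and $L$ is the Laplacian with inverse line resistances as weights, with the row and column of the substation deleted. We call this the *Laplacian model*.

### B. DER Model

Each node has finite ratings $\bar p_i,\bar q_i,\bar e_i\ge0$, which vanish if it has no DER, and a voltage band $\bar v_i\ge0$. The limits are

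$$|p(t)|\le\bar p,\qquad |q(t)|\le\bar q,\qquad |v(t)|\le\bar v,\tag{3}$$

$$\Big|\int_0^t p(s)\,ds\Big|\le\bar e\qquad\text{for all }t\ge0.\tag{4}$$

Thus storage is lossless and starts at the middle of its range. Over a finite horizon, a generator with symmetric headroom is represented by a large $\bar e_i$.

Write $u=(p,q,v)$ and $\bar u=(\bar p,\bar q,\bar v)$. Let $\mathcal U$ be the symmetric convex set of triples satisfying (1) and $|u|\le\bar u$. A subscript $p$ selects the active-power component of a triple.

## III. Feeder as a Bank of Virtual Batteries

### A. Problem Formulation

By (2), tracking a setpoint $P_{0,\rm set}$ means enforcing

$$m^{\mathsf T}p(t)=r(t),\qquad r:=P_{0,\rm base}-P_{0,\rm set}.\tag{5}$$

Signals are locally integrable on $[0,\infty)$ and vanish at negative times. Finite horizons are covered by padding with zeros. Conditions on powers and voltages are required almost everywhere.

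A measurable dispatch $u(\cdot)$ *delivers* $r$ if it satisfies (1) and (3)–(5). Let $\mathcal F$ be the set of signals delivered by some dispatch, which may be chosen with complete foresight. A controller is *causal* if signals that agree on $[0,t]$ produce dispatches that agree on $[0,t]$. We seek one causal controller that delivers $\lambda r$ for all $r\in\mathcal F$, with $\lambda>0$ independent of the system.

Define the *power–duration curve*

$$\rho(\tau):=\max\{m^{\mathsf T}p:\ u\in\mathcal U,\ \tau|p|\le\bar e\},\qquad \varphi(\tau):=\tau\rho(\tau).\tag{6}$$

The value $\rho(\tau)$ is the largest constant request that can be sustained for a time $\tau>0$. Let $\mathcal W$ be the set of signals that pass the *window test*

$$\Big|\frac1{t-s}\int_s^t r\,\Big|\le\rho\Big(\frac{t-s}2\Big)\qquad\text{for all }0\le s<t.\tag{7}$$

If $\rho\equiv0$, only the zero signal is deliverable. We exclude this case.

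### B. Proposed Algorithm

The design rests on two assumptions.

*Assumption 1.* $L$ is a nonsingular M-matrix, meaning that its off-diagonal entries are nonpositive and $L^{-1}\ge0$. Moreover, $L^{\mathsf T}m\ge0$. □

*Assumption 2.* $L\bar v+\kappa\bar q\ge0$. □

The Laplacian model satisfies Assumption 1 for every topology. It satisfies Assumption 2 whenever the band is the same at all nodes, because $L\mathbf 1\ge0$.

For $\tau\in(0,\infty]$, put

$$n(\tau):=\min\{\bar p,\bar e/\tau\},\qquad b(\tau):=n(\tau)-\kappa\bar q,$$

with $n(\infty)=0$. Consider the obstacle problem of finding $v$ with $|v|\le\bar v$ such that

$$(Lv)_i<b_i\ \Rightarrow\ v_i=\bar v_i,\qquad (Lv)_i>b_i\ \Rightarrow\ v_i=-\bar v_i.\tag{8}$$

Given a solution, set

$$p=n-[b-Lv]_+,\qquad q=-\bar q+\kappa^{-1}[Lv-b]_+ .\tag{9}$$

We call $u_\tau=(p_\tau,q_\tau,v_\tau)$ the *calibration state*. In this state, each DER injects $n_i$ and absorbs its full reactive rating. It curtails active power only at its own upper voltage limit, and it raises reactive power only at its own lower limit.

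*Lemma 1:* Under Assumptions 1 and 2, the calibration state exists, is unique, and lies in $\mathcal U$. Moreover:

1. For finite $\tau$, it attains the maximum in (6).
2. Each entry of $\tau p_\tau$ is nondecreasing on $(0,\infty)$, and $0\le\tau p_\tau\le\bar e$.
3. The entrywise total variation of $\tau\mapsto u_\tau$ on $(0,\infty]$ is at most $2\bar u$. □

Assumption 1 gives $m\ge0$. Hence $\varphi$ is nondecreasing and bounded by $m^{\mathsf T}\bar e$, while $\rho$ is nonincreasing by definition. These facts imply that both functions are positive and continuous, and that $\rho(\tau)\to0$ as $\tau\to\infty$. The choices in the following algorithm are therefore possible.

---

**Multi-band Virtual-power-plant Regulation**

*Performed once:*

**[S1]** Set $\tau_0=\sigma_0=0$ and $\tau_1=\min\{\bar e_i/\bar p_i:\bar e_i\bar p_i>0\}$. Given $\tau_j$, stop with $J=j$ if $\sup\varphi\le5\varphi(\tau_j)$. Otherwise choose $\sigma_j$ and $\tau_{j+1}$ with

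$$\varphi(\sigma_j)=5\varphi(\tau_j),\qquad \rho(\tau_{j+1})=\rho(\sigma_j)/4.\tag{10}$$

Write $\rho_j=\rho(\tau_j)$ and $u^j=u_{\tau_j}$.

**[S2]** Set $d^1=u^1$, $d^{J+1}=u_\infty$, and

$$d^j=\frac{\tau_ju^j-\tau_{j-1}u^{j-1}}{\tau_j-\tau_{j-1}},\qquad 2\le j\le J.\tag{11}$$

For $1\le j\le J$, set $a^j=d^j-d^{j+1}$ and $\alpha_j=m^{\mathsf T}a^j_p$.

*Performed in real time:*

**[S3]** Set $\tilde r_0=r$ and $\tilde r_J=0$, and compute the moving averages

$$\tilde r_j(t)=\frac1{2\sigma_j}\int_{t-2\sigma_j}^t r,\qquad 1\le j<J.$$

Form the bands $r_j=\tilde r_{j-1}-\tilde r_j$ for $1\le j\le J$.

**[S4]** Dispatch

$$u(t)=\sum_{j=1}^J\frac{a^j}{\alpha_j}\,r_j(t).\tag{12}$$

---

The monotonicity of $\rho$ and $\varphi$, together with (10), gives $\sigma_j\ge5\tau_j$ and $\tau_{j+1}\ge4\sigma_j$. Consequently,

$$\tau_{j+1}\ge20\tau_j,\qquad \varphi(\tau_{j+1})\ge5\varphi(\tau_j),\qquad \rho_{j+1}\le\rho_j/4.\tag{13}$$

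Step [S1] thus stops with $J\le1+\log_5\big(m^{\mathsf T}\bar e/\varphi(\tau_1)\big)$. The controller is causal, linear, and time-invariant. In operation, each DER needs only the scalar $r(t)$ and its own entries of the vectors $a^j/\alpha_j$.

Step [S2] removes double counting. A battery exhausted at duration $\tau_j$ is also exhausted in every slower calibration state. A node at its upper voltage limit is also at that limit in every faster state. Second differences of $\tau u_\tau$ vanish in both situations.

### C. Performance of Algorithm

The next two lemmas bound the participation vectors and the bands.

*Lemma 2:* Under Assumptions 1 and 2,

$$\alpha_j\ge\frac{11}{20}\rho_j,\qquad \sum_{j=1}^J|a^j|\le\frac{42}{19}\bar u,\qquad \sum_{j=1}^J\tau_j|a^j_p|\le\frac{21}{19}\bar e.\tag{14}$$

□

*Lemma 3:* Under Assumptions 1 and 2, the bands of any $r\in\mathcal W$ sum to $r$ and satisfy

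$$|r_j(t)|\le5\rho_j,\qquad \Big|\int_0^t r_j\,\Big|\le10\tau_j\rho_j .\tag{15}$$

□

The bounds (15) describe $J$ ideal batteries with no network between them. Let $\mathcal B$ be the set of all sums $r_1+\dots+r_J$ of signals satisfying (15). Let $\mathcal T$ be the set of signals that the proposed algorithm delivers. We can now state the main result.

***Theorem 1:*** *For the model (1)–(4), under Assumptions 1 and 2,*

$$\tfrac1{21}\mathcal W\subseteq\mathcal T\subseteq\mathcal F\subseteq\mathcal W,\qquad\quad \tfrac1{21}\mathcal B\subseteq\mathcal F\subseteq\mathcal B.\tag{16}$$

*In particular, whenever $r$ can be delivered with complete foresight, the causal controller (12) tracks $r/21$ exactly and respects every power, energy, and voltage limit.* □

The theorem compares a linear filter with all dispatches, including nonlinear and anticipative ones. It also determines what a feeder needs to report to the transmission operator. Up to the factor 21, the topology, impedances, and DER ratings affect the deliverable signals only through the curve $\rho$.

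Since the controller is linear, the guarantee extends to limits that only approximate the model.

*Corollary 1:* Let Assumptions 1 and 2 hold, retain (2), and let $0<c_1\le c_2$. Consider actual operating limits on $(p,q)$, possibly time-varying or nonconvex, with two properties:

1. They hold whenever (1), (3), and (4) hold with $(\bar u,\bar e)$ multiplied by $c_1$.
2. They imply (3) and (4) with $(\bar u,\bar e)$ multiplied by $c_2$, where $v$ is defined by (1).

If $r$ is deliverable with foresight under the actual limits, then (12) delivers $c_1r/(21c_2)$ under those limits. □

For example, suppose the actual voltage deviation is $v+\omega$, where $|\omega|\le\beta\bar v$ throughout the DER ranges and $\beta<1$. The term $\omega$ may collect unknown time-varying loads, unequal X/R ratios, and voltage linearization error. The factor is then $21(1+\beta)/(1-\beta)$. Circular inverter limits and off-center initial charge can be treated in the same way.

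*Remark 1 (sampled implementation).* Suppose $r$ is constant on each sampling interval and known at its start. One may apply the average of (12) over the interval. This preserves (3) and (5) by convexity. It also preserves (4), since the energies are unchanged at the sampling instants and are linear between them.

*Remark 2 (several DERs at a node).* Theorem 1 also holds when a node hosts many DERs with different ratings. Appendix A gives the required allocation.

## IV. Analytical Test Cases

All three cases use the Laplacian model with $\bar q=0$. They are worst-case constructions whose parameters span many orders of magnitude.

### A. Myopic Dispatch

Fix $\lambda\in(0,1]$. Take two batteries with $(\bar p_1,\bar e_1)=(1,1)$ and $(\bar p_2,\bar e_2)=(\lambda/4,2/\lambda)$, and a voltage band too wide to bind. Let $r=\lambda/4$ for a time $8/\lambda^2$, followed by $r=1$ for one time unit. Battery 2 can deliver the first part and battery 1 the second, so $r\in\mathcal F$.

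Now track $\lambda r$ by minimizing $p_1^2+p_2^2$ at each instant, which is the battery cost used in [1, Sec. IV]. The first part is split equally and exhausts battery 1. The next request, $\lambda$, exceeds the rating of battery 2. Exact solution of each instantaneous problem therefore guarantees no system-independent fraction of $\mathcal F$.

### B. Dispatch Without Counterflow

A dispatch has *no counterflow* if, at almost every time, either $p(t)\ge0$ or $p(t)\le0$. Fixed nonnegative participation factors have this property.

*Proposition 1:* For each $N\ge2$, there is a line feeder satisfying Assumptions 1 and 2, and a signal $r\in\mathcal F$, with the following property. If a dispatch without counterflow delivers $\lambda r$, even with foresight, then $\lambda\le4/(N-1)$. □

Any guarantee independent of network size must therefore allow some DERs to charge while others discharge.

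### C. Irregular Voltage Bands

*Proposition 2:* Let $K=2^k-1\ge3$. There is a meshed network with $N=2K$ nodes and node-dependent bands, half of them zero, that satisfies Assumption 1 and has the following property. If a causal controller delivers $\lambda r$ for every $r\in\mathcal F$, then $\lambda\le5/\sqrt{K-1}$. □

The constraints in this example are still linear, symmetric, and time-invariant. These properties alone do not imply Theorem 1, and Assumption 2 cannot be omitted.

## V. Concluding Remarks

For linearized networks satisfying Assumptions 1 and 2, with lossless storage and symmetric limits, a causal linear controller attains a universal fraction of the regulation capability available with complete foresight. One curve describes that capability up to the same factor. This gives a checkable condition on the signal under which feasibility, assumed in [1], is maintained over an unlimited horizon.

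We do not claim that 21 is the best constant. The result concerns deliverability and does not bound operating cost. Line ratings, storage losses, and unbalanced phases are covered only when they fit Corollary 1. It remains open whether a universal factor holds for active-power control on radial feeders with arbitrary voltage bands.

## Appendix

### A. Proof of Lemma 1

Every principal submatrix of a nonsingular M-matrix has a nonnegative inverse [19, Ch. 6]. This gives the *maximum principle*: if $z\ge0$ outside a set $S$ and $Lz\ge0$ on $S$, then $z\ge0$. Indeed,

$$L_{SS}z_S=(Lz)_S-L_{SS^c}z_{S^c}\ge0.$$

The same principle holds for $L^{\mathsf T}$.

*Existence and comparison.* By Brouwer's theorem, the map $v\mapsto\operatorname{proj}_{[-\bar v,\bar v]}(v+b-Lv)$ has a fixed point in $[-\bar v,\bar v]$. Any fixed point satisfies (8).

Let $v,v'$ solve (8) for $b\ge b'$, and let $S=\{i:v_i'>v_i\}$. For $i\in S$, we have $v_i<\bar v_i$ and $v_i'>-\bar v_i$. Hence

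$$(Lv)_i\ge b_i\ge b_i'\ge(Lv')_i.$$

The maximum principle applied to $v-v'$ gives $v\ge v'$. This proves uniqueness. Since $b(\tau)$ is nonincreasing, it also shows that $v_\tau$ is nonincreasing.

*Feasibility and variation.* Equation (9) gives $p+\kappa q=Lv$. Define

$$h_i^\pm(\tau):=\pm L_{ii}\bar v_i+\sum_{k\ne i}L_{ik}v_{\tau,k}.$$

Both functions are nondecreasing, because $L_{ik}\le0$ for $k\ne i$. From $|v_\tau|\le\bar v$ and Assumption 2,

$$h_i^+\ge(L\bar v)_i\ge-\kappa\bar q_i,\qquad h_i^-\le-(L\bar v)_i\le\kappa\bar q_i.\tag{17}$$

We have $h_i^-\le(Lv_\tau)_i\le h_i^+$. By (8), $(Lv_\tau)_i$ is the projection of $b_i$ onto this interval. Substitution in (9) gives

$$p_{\tau,i}=\min\{n_i,\ h_i^++\kappa\bar q_i\},\qquad \kappa q_{\tau,i}=\max\{-\kappa\bar q_i,\ h_i^--n_i\}.\tag{18}$$

By (17), $0\le p_\tau\le n(\tau)$ and $|q_\tau|\le\bar q$. Thus $u_\tau\in\mathcal U$, and $\tau p_\tau\le\bar e$ for finite $\tau$.

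The functions $\tau n_i=\min\{\tau\bar p_i,\bar e_i\}$ and $\tau(h_i^++\kappa\bar q_i)$ are nondecreasing, the latter because its second factor is nonnegative and nondecreasing. Their minimum is $\tau p_{\tau,i}$, which proves part 2.

By (18), $p_{\tau,i}$ is the minimum of a nonincreasing and a nondecreasing function. It therefore first rises and then falls, and its variation is at most $2\bar p_i$. The function $q_{\tau,i}$ is nondecreasing and $v_{\tau,i}$ is nonincreasing, so their variations are at most $2\bar q_i$ and $2\bar v_i$. This proves part 3.

*Optimality.* Fix a finite $\tau$. Let $S_+$, $S_-$, and $S_0$ be the sets of nodes where $(Lv_\tau)_i$ is smaller than, larger than, and equal to $b_i$, respectively. Define $\pi$ by

$$\pi=m\ \text{ on }S_+,\qquad \pi=0\ \text{ on }S_-,\qquad L^{\mathsf T}\pi=0\ \text{ on }S_0 .$$

The maximum principle, applied to $\pi$ and $m-\pi$, gives $0\le\pi\le m$.

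Put $\mu=L^{\mathsf T}\pi$. If $z\ge0$ and $z_i=0$, then $(L^{\mathsf T}z)_i\le0$. Taking $z=\pi$ gives $\mu\le0$ on $S_-$. Taking $z=m-\pi$ gives $\mu\ge L^{\mathsf T}m\ge0$ on $S_+$.

Every point feasible in (6) satisfies

$$m^{\mathsf T}p=(m-\pi)^{\mathsf T}p-\kappa\pi^{\mathsf T}q+\mu^{\mathsf T}v\le(m-\pi)^{\mathsf T}n+\kappa\pi^{\mathsf T}\bar q+|\mu|^{\mathsf T}\bar v.$$

The calibration state attains equality, since $p_\tau=n$ outside $S_+$, $q_\tau=-\bar q$ outside $S_-$, and $v_\tau=\pm\bar v$ on $S_\pm$. This proves part 1. ∎

*Several DERs at a node.* For DER $k$ at node $i$, put $n_{ik}=\min\{\bar p_{ik},\bar e_{ik}/\tau\}$, and use $n_i=\sum_kn_{ik}$ above. Allocate

$$p_{ik}=\min\{n_{ik},\theta_i\bar p_{ik}\},$$

where $\theta_i$ is the largest number in $[0,1]$ for which $\sum_kp_{ik}\le h_i^++\kappa\bar q_i$. The total equals the value in (18).

The level $\theta_i$ is nondecreasing in $\tau$, because each $n_{ik}$ is nonincreasing and $h_i^+$ is nondecreasing. Parts 2 and 3 therefore hold for each DER, with reactive power shared in proportion to ratings. Take the minimum in [S1] over all DERs. The remaining proofs then apply to each DER unchanged.

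### B. Proof of Lemma 2

Write $\varphi_j=\tau_j\rho_j$ and $\varphi_0=0$. For $1\le j\le J$,

$$m^{\mathsf T}d_p^j=\frac{\varphi_j-\varphi_{j-1}}{\tau_j-\tau_{j-1}}\in\Big[\frac45\rho_j,\ \rho_j\Big].$$

The lower bound uses $\varphi_{j-1}\le\varphi_j/5$, and the upper bound uses $\varphi_{j-1}\ge\tau_{j-1}\rho_j$. Also, $d_p^{J+1}=0$. By (13),

$$\alpha_j\ge\Big(\frac45-\frac14\Big)\rho_j=\frac{11}{20}\rho_j.$$

Next put $u^{J+1}=u_\infty$. We have $d^j=u^j$ for $j=1$ and $j=J+1$. For $2\le j\le J$,

$$|d^j-u^j|=\frac{\tau_{j-1}}{\tau_j-\tau_{j-1}}|u^j-u^{j-1}|\le\frac1{19}|u^j-u^{j-1}|.$$

The triangle inequality and part 3 of Lemma 1 give

$$\sum_{j=1}^J|a^j|\le\Big(1+\frac2{19}\Big)\sum_{j=1}^J|u^j-u^{j+1}|\le\frac{42}{19}\bar u.$$

Finally, $d_p^j\ge0$ by part 2 of Lemma 1. Hence

$$\sum_{j=1}^J\tau_j|a_p^j|\le\sum_{j=1}^J(\tau_j+\tau_{j-1})d_p^j\le\frac{21}{19}\sum_{j=1}^J(\tau_j-\tau_{j-1})d_p^j=\frac{21}{19}\tau_Jp_{\tau_J}\le\frac{21}{19}\bar e.\qquad∎$$

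### C. Proof of Lemma 3

The bands telescope to $r$. The curve $\rho$ equals $\rho_1$ on $(0,\tau_1]$, so (7) and Lebesgue differentiation give $|r|\le\rho_1$.

Let $y(t)=\int_0^tr$, with $y=0$ at negative times. By (7) and the monotonicity of $\varphi$,

$$|y(t)-y(s)|\le2\varphi\big((t-s)/2\big)\qquad\text{for all real }s<t.\tag{19}$$

Thus $|\tilde r_j|\le\rho(\sigma_j)$ for $1\le j<J$. By (10), for every $1\le j\le J$ we have $|\tilde r_{j-1}|\le4\rho_j$ and $|\tilde r_j|\le\rho_j$. This proves the power bound.

For $0\le j<J$,

$$\int_0^t\tilde r_j=\int_0^1y(t-2\sigma_j\xi)\,d\xi.$$

For $1\le j<J$, (19) therefore gives

$$\Big|\int_0^tr_j\,\Big|\le\int_0^12\varphi\big((\sigma_j-\sigma_{j-1})\xi\big)\,d\xi\le2\varphi(\sigma_j)=10\tau_j\rho_j.$$

For $j=J$, the absolute value of the integral is at most $\sup|y|\le2\sup\varphi\le10\tau_J\rho_J$, by the stopping rule in [S1]. ∎

### D. Proofs of Theorem 1 and Corollary 1

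Suppose $u(\cdot)$ delivers $r$. Its average $\hat u$ over $[s,t]$ lies in $\mathcal U$, and (4) gives $(t-s)|\hat u_p|\le2\bar e$. Both $\hat u$ and $-\hat u$ are therefore feasible in (6) for $\tau=(t-s)/2$. This proves $\mathcal F\subseteq\mathcal W$. Lemma 3 gives $\mathcal W\subseteq\mathcal B$, and $\mathcal T\subseteq\mathcal F$ holds by definition.

Now let $r_1,\dots,r_J$ satisfy (15) with the right-hand sides divided by 21, and define $u(t)$ by (12). Each $a^j$ satisfies the linear equation (1), so $u(t)$ does too. By the definition of $\alpha_j$, we have $m^{\mathsf T}p(t)=\sum_jr_j(t)$. Lemma 2 gives

$$|u(t)|\le\frac5{21}\cdot\frac{20}{11}\sum_j|a^j|\le\frac{200}{209}\bar u,$$

$$\Big|\int_0^tp\,\Big|\le\frac{10}{21}\cdot\frac{20}{11}\sum_j\tau_j|a_p^j|\le\frac{200}{209}\bar e.$$

Thus $\frac1{21}\mathcal B\subseteq\mathcal F$. If $r\in\frac1{21}\mathcal W$, then [S3] produces such signals $r_j$, by Lemma 3 and linearity. Hence $\frac1{21}\mathcal W\subseteq\mathcal T$, which completes (16).

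For the corollary, property 2 gives $r/c_2\in\mathcal F$. The controller therefore delivers $r/(21c_2)$ within the model limits. Multiplying the signal by $c_1$ multiplies the dispatch by $c_1$, and property 1 applies. ∎

### E. Proof of Proposition 1

Let $A=6N$. Take a line on which the resistance from the substation to node $j$ is $A^j$, so that $(L^{-1})_{ij}=A^{\min\{i,j\}}$. Set $\bar v=\mathbf 1$, $\bar p_j=A^{-j}$, and $\bar e_j=A^j$.

On $[0,2A^{2N}]$, define the square waves $\chi_j(t)=(-1)^{\lfloor t/A^{2j}\rfloor}$. Since $A$ is even, they are orthonormal for the time-average inner product $\langle\cdot,\cdot\rangle$. With $\mathbf e_j$ the coordinate vectors, consider

$$p^*(t)=\frac12\sum_{j=1}^{N-1}\chi_j(t)\big(A^{-j}\mathbf e_j-A^{-j-1}\mathbf e_{j+1}\big).$$

This dispatch meets the power limits. It meets the energy limits because $|\int_0^t\chi_j|\le A^{2j}$. The $j$th vector in parentheses produces the voltage $(1-1/A)A^{i-j}$ at nodes $i\le j$ and zero at nodes $i>j$. Summing over $j$ gives $|v_i|\le1/2$. Therefore

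$$r:=\mathbf 1^{\mathsf T}p^*=\frac{1-1/A}2\sum_{j=1}^{N-1}A^{-j}\chi_j\in\mathcal F.$$

Suppose $p$ delivers $\lambda r$ without counterflow. Then $\sum_iA^i|p_i(t)|=|v_N(t)|\le1$. Let $\eta_i$ be the time average of $A^i|p_i|$. Since $\sum_i\eta_i\le1$, some $j\le N-1$ has $\eta_j\le1/(N-1)$.

For $i\ge j$, we have $\langle p_i,\chi_j\rangle\le\eta_iA^{-i}$. For $i<j$, the integral of $p_i$ over each half-period of $\chi_j$ has absolute value at most $2A^i$, so $\langle p_i,\chi_j\rangle\le2A^{i-2j}$. Hence

$$\frac{\lambda(1-1/A)}2=A^j\sum_i\langle p_i,\chi_j\rangle\le\eta_j+\frac1A+\frac2{A-1}\le\frac3{2(N-1)}.$$

Since $A\ge12$, this gives $\lambda\le4/(N-1)$. ∎

### F. Proof of Proposition 2

*Network.* Index the rows and columns of $G\in\{0,1\}^{K\times K}$ by the nonzero binary vectors of length $k$. Let $G_{ij}$ be their inner product modulo 2. Each column has $(K+1)/2$ ones, and two distinct columns share $(K+1)/4$ ones. Thus $G^{\mathsf T}G=\frac{K+1}4(I+\mathbf 1\mathbf 1^{\mathsf T})$, and

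$$\|Gw\|_\infty\le1\quad\Longrightarrow\quad\|w\|_2\le2.\tag{20}$$

Let $A=12K+1$, and take $K$ inner nodes and $K$ outer nodes. Join inner node $j$ to the substation by a line of weight $A^j$. Join it to outer node $i$ by a line of weight 1 whenever $G_{ij}=1$. Inner node $j$ has voltage band $A^{-2j}$. Outer nodes have band zero and energy rating 1. Choose all other active-power and energy ratings large enough not to bind.

Let $w_j(t)$ be the integral of the voltage deviation at inner node $j$. The energies delivered by the outer nodes form the vector $-Gw$. Delivering $r$ is therefore equivalent to

$$r=\sum_jA^j\dot w_j,\qquad |\dot w_j|\le A^{-2j},\qquad \|Gw\|_\infty\le1,\qquad w(0)=0.\tag{21}$$

*Signals.* Run stages $j=K-1,\dots,1$ in this order. Stage $j$ begins with a rest of length $A^{2j+1}$, during which $r=0$. It ends with a pulse of length $A^{2j}$, during which $r=\varepsilon_jA^{-j}/2$, where $\varepsilon_j\in\{-1,1\}$.

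Every choice of signs gives a signal in $\mathcal F$. During rest $j$, move $w_j$ linearly from $0$ to $-\varepsilon_j/2$ and $w_{j+1}$ linearly from $0$ to $\varepsilon_j/(2A)$. During the pulse, return $w_j$ linearly to zero. This produces the required signal within the rate limits, and

$$\|Gw\|_\infty\le\|w\|_1\le\frac12+\frac K{2A}\le1.$$

*Causal controllers.* Suppose a causal controller delivers $\lambda r$ for all these signals. Its state at the start of pulse $j$ depends only on earlier signs. We may therefore choose $\varepsilon_j$ so that $\varepsilon_jw_j\ge0$ at that time.

Let $\delta_i$ be the change in $w_i$ during the pulse. By (21),

$$\sum_iA^{i-j}\delta_i=\lambda\varepsilon_j/2.$$

For $i>j$, the rate limits give $|\delta_i|\le A^{2j-2i}$. For $i<j$, (20) gives $|\delta_i|\le4$. Hence

$$\varepsilon_j\delta_j\ge\frac\lambda2-\frac5{A-1}.$$

All later stages together last at most $A^{2j}/(A-1)$, so they change $w_j$ by at most $1/(A-1)$. At the end of the last stage,

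$$|w_j|\ge\frac\lambda2-\frac6{A-1}=\frac\lambda2-\frac1{2K}\qquad\text{for all }1\le j\le K-1.$$

By (20), $\lambda\le4/\sqrt{K-1}+1/K\le5/\sqrt{K-1}$. ∎
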